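# Tail-sum Regularized Vector-valued Learning: Bounds for Every Local Minimum, and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing all but the $\theta$ largest singular values of a weight matrix has been proposed as a route to fast rates in vector-valued learning. The resulting objective is non-convex, and we ask how bad its local minima can be. Let $\beta$ be the ratio of the largest to the smallest curvature of the loss. We prove that, at every local minimizer, the training loss plus half the penalty is at most the training loss of any matrix of rank at most $\theta/\beta^2$. The constants $1/2$ and $\beta^2$ are optimal, and the conditioning of the features plays no role. Consequently, for low-rank targets every local minimizer has excess risk of order $\theta(K+d)/n$, apart from regularization bias. Here $K$ is the number of outputs, $d$ an effective dimension and $n$ the number of labeled examples. We also give an alternating algorithm that reaches this guarantee from any start. For the squared loss, a spectral start puts it within a factor $5/4$ of the global minimum.

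## 1. Introduction

In vector-valued learning one predicts $K$ outputs at once, as in multi-class, multi-label and multi-task problems. The outputs are usually correlated, so the weight matrix $W$ is expected to have nearly low rank.

Among the algorithms that exploit this, those of Xu et al. [2] and of Li, Liu and Wang [1] penalize the *tail sum*
$$T_\theta(W)=\sum_{j>\theta}\sigma_j(W).$$
In [1] this penalty is combined with a ridge term and a graph Laplacian built from unlabeled data, and the objective is attacked by a local method.

The accompanying theory concerns empirical risk minimization over a norm ball, so it says nothing about where a local method stops. Existing theory for non-convex penalties does not fill the gap. It requires restricted strong convexity, which is a strong demand on kernel features with decaying spectra. In sparse regression, some such condition is known to be unavoidable for separable penalties [12]. We therefore ask:

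> Does every local minimizer of the tail-sum objective have a fast rate, however ill-conditioned the features are?

For losses with curvature bounded above and below, the answer is yes.

**Theoretical contributions.** Theorem 1 compares an arbitrary local minimizer with an arbitrary matrix. Theorem 2 shows that its constants are optimal and that non-global local minimizers exist. Theorem 3 gives an excess risk bound that holds for all local minimizers at once.

**Algorithmic contributions.** We alternate a convex step with an eigenvector step. The number of rounds needed to reach our bounds does not depend on the conditioning (Theorem 4). For the squared loss, one further eigendecomposition gives a $5/4$-approximation of the global minimum, and a risk bound governed by $\theta/n$ and the tail sum of the target (Theorem 5).

Section 2 reviews earlier work and Section 3 fixes the setting. The bounds are stated in Section 4 and compared with known ones in Section 5. Section 6 presents the algorithm and Section 7 concludes. The proofs are in the appendix.

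## 2. Related Work

### 2.1 Statistical Properties of Low-rank Regression

For the squared loss, rank-penalized regression has a closed form. It attains the rate $r(D+K)/n$ for rank-$r$ targets on every design with $D$ features [5]; see [8] for lower bounds. The trace-norm estimator has a rate of order $n^{-1/2}$ on every design [7, 8], while its known fast rate carries a condition number [6]. Chen, Dong and Chan [9] obtain a closed form for weighted singular value penalties by penalizing the fitted values instead of $W$.

### 2.2 Local Minima of Non-convex Objectives

Non-convex penalties have been analyzed under restricted strong convexity, for sparse vectors [10] and for low-rank matrices [11]. Without it, Zhang, Wainwright and Jordan [12] show that coordinate-separable penalties have local minima with prediction error of order $n^{-1/2}$.

The closest results concern hard rank constraints. Baldi and Hornik [13] showed that rank-constrained least squares has no spurious local minima. For general losses, enlarging the rank by the square of a condition number suffices for hard thresholding [14, 15] and for second-order points of factorized problems [16]. The form of our threshold $\beta^2$ comes from this line of work.

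A rank constraint is unchanged by whitening the features, so the design drops out of those problems. The tail sum has no such invariance. It creates spurious local minima even for the squared loss, and local minimizers can have full rank. What is new here is that the design nevertheless drops out of the guarantee.

### 2.3 Improvements on Earlier Work on the Tail Sum

The tail sum is also called the truncated nuclear norm [3]. Its proximal map keeps the $\theta$ largest singular values and soft-thresholds the others [4]. The update printed in [1] shrinks the leading ones instead; our results concern the objective of [1], not that update.

To our knowledge, no earlier work bounds the risk of all local minimizers of this objective, or approximates its minimum within a constant factor, for arbitrary features. We use none of the theorems of [1]. Remark 2 shows that the worst-case rate stated there cannot hold.

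## 3. Problem Setting and Preliminaries

### 3.1 The Vector-valued Learning Framework

We observe i.i.d. labeled pairs $(x_i,y_i)_{i\le n}$ and $u$ independent unlabeled inputs. Predictors are $x\mapsto W^T\phi(x)$, where $\phi(x)\in\mathbb R^D$ and $W\in\mathbb R^{D\times K}$. For $1\le\theta\le K$ and $\tau>0$, the objective of [1] is
$$F(W)=g(W)+\tau T_\theta(W),\qquad g(W)=\frac1n\sum_{i=1}^n\ell\big(W^T\phi(x_i),y_i\big)+\operatorname{tr}(W^T\Omega W).\tag{1}$$
Here $\Omega=\tau_AI+\tau_IG$ with fixed $\tau_A,\tau_I\ge0$. The Laplacian term $G$ may be any positive semidefinite matrix computed from the $n+u$ inputs. We put
$$\widehat\Sigma=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^T,\qquad A=\widehat\Sigma+\Omega,\qquad H=A^{-1}.$$
We assume that $A$ is invertible, as it is when $\tau_A>0$. The risk is $\mathcal E(W)=\mathbb E\,\ell(W^T\phi(x),y)$.

### 3.2 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the trace norm. We also set
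$$\|W\|_M^2=\operatorname{tr}(W^TMW),\qquad \|W\|_{(k)}^2=\sum_{j\le k}\sigma_j(W)^2.$$
A *projection* is an orthogonal projection of $\mathbb R^K$, and $\Pi^\perp=I-\Pi$. By the Eckart–Young–Mirsky theorem,
$$T_r(W)=\min_{\operatorname{rank}\Pi=r}\|W\Pi^\perp\|_*.\tag{2}$$
The minimum is attained when $\Pi$ projects onto $r$ leading right singular vectors of $W$. For such a $\Pi$ we write $W_{>r}=W\Pi^\perp$.

**Assumption 1.** The loss is nonnegative and differentiable in its first argument. For some $\beta\ge1$ and all $z,z',y$,
$$\|z'-z\|^2\le \ell(z',y)-\ell(z,y)-\langle\nabla\ell(z,y),z'-z\rangle\le\beta\|z'-z\|^2 .$$

The squared loss, used for multi-label learning in [1, 2], has $\beta=1$. Cost-sensitive squared losses qualify, as does any smooth, strongly convex loss after rescaling. Assumption 1 gives
$$\|U\|_A^2\le g(W+U)-g(W)-\langle\nabla g(W),U\rangle\le\beta\|U\|_A^2.\tag{3}$$
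The constant $\beta$ belongs to the loss alone. The condition number of $A$ is unrestricted.

The next assumption is needed only for the risk bounds.

**Assumption 2.** We have $\|\phi(x)\|\le1$. There are $W^*$ and $\nu>0$ such that $\xi=-\frac12\nabla\ell(W^{*T}\phi(x),y)$ satisfies
$$\mathbb E[e^{\langle a,\xi\rangle}\mid x]\le e^{\nu^2\|a\|^2/2}\quad\text{for all }a\in\mathbb R^K.$$

This implies $\mathbb E[\xi\mid x]=0$, so $W^*$ minimizes the risk. For the squared loss, $\xi=y-W^{*T}\phi(x)$. We write $\Xi=\frac1n\sum_{i\le n}\phi(x_i)\xi_i^T$.

## 4. Theoretical Analysis

### 4.1 General Bound for Local Minimizers

For an integer $1\le r\le\theta/\beta^2$, define
$$\Gamma_r(W)=\frac{\beta^2r}{\theta-\beta^2r}\,\big\|A^{1/2}W_{>r}\big\|_{(\theta)}^2.$$
If $\theta=\beta^2r$, this means $0$ when $\operatorname{rank}W\le r$ and $+\infty$ otherwise.

**Theorem 1 (Comparison inequality).** *Let $g$ satisfy (3), and let $\widehat W$ be a local minimizer of $F$. For every $W$ and every integer $1\le r\le\theta/\beta^2$,*
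$$g(\widehat W)+\frac\tau2T_\theta(\widehat W)\le g(W)+\tau T_r(W)+\Gamma_r(W).\tag{4}$$
*In particular, if $\theta\ge\beta^2$, then*
$$g(\widehat W)+\frac\tau2T_\theta(\widehat W)\le\min_{\operatorname{rank}W\le\theta/\beta^2}g(W).$$

A global minimizer satisfies the last inequality with the whole penalty on the left. Theorem 1 says that a local minimizer loses at most half of it. The remaining half is enough to control the noise.

**Theorem 2 (Sharpness).** *The following statements are witnessed by strict local minimizers for weighted squared losses.*

*(a) For all $\beta\ge1$ and $\theta,r\ge1$ with $\beta^2r>\theta$, one can have $g(\widehat W)>g(W)$ for a matrix $W$ of rank $r$.*

*(b) Whenever $\beta^2r<\theta$, the coefficient $\beta^2r/(\theta-\beta^2r)$ in $\Gamma_r$ cannot be lowered, even if $\tau T_r(W)$ in (4) is multiplied by an arbitrary constant.*

*(c) The factor $1/2$ in (4) cannot be increased, already for $\beta=\theta=r=1$.*

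*(d) For $\beta=1$ and every $\theta$, the ratio $F(\widehat W)/\min F$ can be arbitrarily large.*

**Remark 1.** Proximal gradient descent with the map of [4] and a small step never increases $F$. Any fixed point that attracts a neighborhood is therefore a local minimizer and obeys (4). Other fixed points can violate (4); see Appendix A.3.

### 4.2 Excess Risk Bound

Fix $\delta\in(0,1)$. Let $d_A=\operatorname{tr}(H\widehat\Sigma)\le\min(n,D)$, and put
$$\zeta=\frac{20\nu^2\big(d_A+K+\ln(3/\delta)\big)}{n},\qquad \tau_0=18\nu\sqrt{\frac{1+\|\widehat\Sigma\|\big(K+\ln(3/\delta)\big)}{n}}.$$

**Theorem 3 (Excess risk of every local minimizer).** *Let Assumptions 1 and 2 hold, and let $\tau_A\ge16\ln(3D/\delta)/n$. With probability at least $1-\delta$, simultaneously for all $\theta$, all $\tau\ge\tau_0$, all integers $1\le r\le\theta/\beta^2$ and all local minimizers $\widehat W$ of $F$,*
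$$\mathcal E(\widehat W)-\mathcal E(W^*)\le2\beta\Big(16\,\theta\zeta+8\|W^*\|_\Omega^2+3\tau T_r(W^*)+2\Gamma_r(W^*)\Big).\tag{5}$$

The term $\|W^*\|_\Omega^2$ is the bias of the quadratic regularizers. For $\tau_I=0$ and the smallest permitted $\tau_A$, it equals $16\|W^*\|_F^2\ln(3D/\delta)/n$. The other terms behave as follows.

**1) Finite rank.** If $W^*$ has rank $r$ and $\theta=\lceil\beta^2r\rceil\le K$, the last two terms vanish. For fixed $\delta$ the rate is $O(\beta^3\nu^2r(d_A+K)/n)$, for every $\tau\ge\tau_0$.

**2) Decaying singular values.** If $\theta\ge2\beta^2r$, then $\|\widehat\Sigma\|\le1$ gives
$$\Gamma_r(W^*)\le\sum_{j=r+1}^{r+\theta}\sigma_j(W^*)^2+\|W^*\|_\Omega^2 .$$
When $\sigma_j(W^*)\le e^{-j}$, the choices $r=\lceil\ln n\rceil$, $\theta=\lceil2\beta^2r\rceil\le K$ and $\tau=\tau_0$ give a rate of order $(d_A+K)\ln n/n$.

Unlabeled data enter (5) through $\Omega$, which lowers $d_A$ at the price of bias. A standard lower bound (compare [8]) shows that they cannot replace labels.

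**Proposition 1.** *Let $D\le n$, $m=\max(D,K)$ and $1\le k\le\min(D,K)$. There is a family of squared-loss problems satisfying Assumption 2 with $\nu=1$, in which $\phi(x)$ is uniform on the standard basis, labels lie in $\{\pm1\}^K$, and*
$$\operatorname{rank}W^*\le k,\qquad \|W^*\|_*\le R_k:=\frac k4\sqrt{\frac{Dm}n}.$$
*For every $u$, every learner has expected excess risk at least $km/(64n)$ on some member of the family.*

Taking $k=\theta$ matches the term $\theta\zeta$. Moreover $km/n\asymp R_k\sqrt{(1+K/D)/n}$. This matches the scale $\tau_0R_k$ of the tail term once $n\gg D\ln D$, since then $\|\widehat\Sigma\|\asymp1/D$ with high probability.

**Remark 2.** Take $K=k=1$ and $D=\lceil\sqrt n\rceil$. Then $\|W^*\|_*\le1$, and the loss is bounded and Lipschitz on the unit ball. The excess risk is at least $1/(64\sqrt n)$ for every $u$. Hence the dimension-free worst-case rate $O(1/\sqrt{n+u}+1/n)$ stated in [1] is not attainable.

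## 5. Comparisons with Related Work

Table 1 lists guarantees for a target of rank $r$. The earlier bounds are for fixed designs. The rate itself is classical for the closed-form rank-penalized estimator. Theorem 3 obtains it at every local minimizer of a penalized objective, and beyond the squared loss.

**Table 1.** Rates without noise level, confidence terms and regularization bias. Here $\kappa$ is the ratio of the extreme nonzero eigenvalues of $\widehat\Sigma$.

| Penalty | Solutions covered | Loss | Eigenvalue condition | Rate |
|---|---|---|---|---|
| Rank [5] | global | squared | none | $r(D+K)/n$ |
| Trace norm [7, 8] | global | squared | none | order $n^{-1/2}$ |
| Trace norm [6] | global | squared | bounded $\kappa$ | $\kappa r(D+K)/n$ |
| SCAD, MCP [11] | global | squared | restricted strong convexity | order $1/n$ |
| Tail sum (Theorem 3) | all local | Assumption 1 | none | $\beta^3r(d_A+K)/n$ |

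The unpenalized leading singular values are what make the difference. Consider the squared loss on the event $\|\Xi\|\le\tau/4$, which is part of the event in Theorem 3. Let $W^*$ have rank one and norm one. Suppose its left singular vector is an eigenvector of $\widehat\Sigma$ with eigenvalue $\tau/5$. Then
$$\|\nabla g(0)\|=2\|\widehat\Sigma W^*+\Xi\|\le0.9\,\tau,\qquad\text{so}\qquad g(W)\ge g(0)-0.9\,\tau\|W\|_*.$$
Thus $0$ is the trace-norm estimator. It is also a strict local minimizer for any separable penalty with slope $\tau$ at the origin, including SCAD and MCP. Its in-sample error is $\tau/5$, which has order $n^{-1/2}$ at $\tau=\tau_0$. With the same $\tau$ and $\theta=1$, every local minimizer of (1) obeys the fast bound (5).

## 6. Algorithm

### 6.1 Alternating Descent

For a projection $P$ of rank $\theta$, let $Q=P^\perp$ and
$$\psi(P)=\min_W\ g(W)+\tau\|WQ\|_*.\tag{6}$$
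This problem is strongly convex, and we call its solution $W_P$. By (2), $F(W_P)\le\psi(P)$. Define
$$S=W_PQ,\qquad Z=-\tfrac12\nabla g(W_P),\qquad C=\tfrac2\tau(SS^T)^{1/2},$$
$$R=H/\beta+C,\qquad Y=W_P+HZ/\beta,\qquad N=Y^TR^{-1}Y.\tag{7}$$
With eigenvalues in decreasing order, put
$$\Delta(P)=\sum_{j\le\theta}\lambda_j(N)-\operatorname{tr}(NP)\ \ge0.$$

**Algorithm 1.** *Input:* a projection $P$ of rank $\theta$ and a tolerance $\epsilon>0$.

1. Solve (6) and form $N$.
2. If $\Delta(P)\le\epsilon$, return $W_P$.
3. Replace $P$ by the projection onto $\theta$ leading eigenvectors of $N$, and go to step 1.

Alternating a convex fit with an eigenvector update is familiar from [17], and $C$ comes from the variational form of the trace norm [18]. Our analysis shows that $\Delta(P)$ bounds the violation of (4). We treat convex solves and eigendecompositions as exact.

**Theorem 4 (Arbitrary start).** *Under Assumption 1, Algorithm 1 stops within $1+g(0)/\epsilon$ rounds. Its output satisfies (4) with $\theta\epsilon$ added on the right. In the setting of Theorem 3, the output for $\epsilon=\zeta$ satisfies (5) with $18$ in place of $16$.*

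### 6.2 Spectral Initialization

By Theorem 2(b), the term $\Gamma_r$ cannot be dropped from (4) for general local minimizers. For the squared loss, a suitable start removes it from the risk bound.

In this case $g(W)=g(W_0)+\|W-W_0\|_A^2$, where $W_0$ minimizes $g$. Form the symmetric matrix
$$\mathcal M=\begin{pmatrix}-\tau^2H&\tau W_0\\ \tau W_0^T&0\end{pmatrix}.$$
Let $s_1\ge\dots\ge s_K$ be its $K$ largest eigenvalues, with orthonormal eigenvectors $(a_j,v_j)\in\mathbb R^D\times\mathbb R^K$. Set $s_j=0$ for $j>K$. The *spectral start* is the projection $P$ whose kernel is $\operatorname{span}(v_{\theta+1},\dots,v_K)$.

**Theorem 5 (Spectral start).** *For the squared loss, the spectral start has rank $\theta$. Every iterate $\widetilde W$ of Algorithm 1 from this start, including the first, satisfies*
$$\sum_{j>\theta}s_j\le\min F-g(W_0)\le F(\widetilde W)-g(W_0)\le\frac54\sum_{j>\theta}s_j\tag{8}$$
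*and*
$$F(\widetilde W)-\min F\le\frac54\sum_{j=\theta+1}^{2\theta}s_j.\tag{9}$$
*In particular, $F(\widetilde W)\le\frac54\min F$. In the setting of Theorem 3, with probability at least $1-\delta$,*
$$\mathcal E(\widetilde W)-\mathcal E(W^*)\le42\,\theta\zeta+26\|W^*\|_\Omega^2+11\,\tau T_\theta(W^*).\tag{10}$$

## 7. Conclusion

The tail-sum objective has spurious local minima, but for low-rank targets all of them attain the fast rate. For the underlying comparison inequality, the threshold $\theta$ must exceed the rank by exactly the factor $\beta^2$, whatever the conditioning of the features. The same guarantee can be reached by a sequence of convex problems and eigendecompositions.

Several limitations remain. Assumption 1 excludes the hinge loss and partially observed label vectors. The risk bounds assume a well-specified model. We do not prove that plain proximal gradient descent avoids saddle points, and we do not know whether $5/4$ is the best efficiently achievable ratio.

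## Appendix A. Proofs

### A.1 Two Lemmas

Fix a projection $P$ of rank $\theta$ and use the notation (7). Put $L=W_PP$ and $J=(S^TS)^{1/2}$, so that $\operatorname{tr}J=\|S\|_*$.

Let $S=U_0\Lambda V_0^T$ be a compact SVD. The subgradients of the trace norm at $S$ are the matrices $U_0V_0^T+O$ with $U_0^TO=0$, $OV_0=0$ and $\|O\|\le1$ [19]. Optimality in (6) gives $Z=\frac\tau2(U_0V_0^T+O)Q$ for one such $O$. Therefore
$$Z=ZQ,\qquad\|Z\|\le\tfrac\tau2,\qquad Z^TS=\tfrac\tau2J,\qquad CZ=S.\tag{11}$$
It follows that $Y=L+RZ$, and the blocks of $N$ are
$$PNP=L^TR^{-1}L,\qquad QNP=Z^TL,\qquad QNQ=Z^THZ/\beta+\tfrac\tau2J.\tag{12}$$

**Lemma 1 (Descent).** *For each projection $P'$ of rank $\theta$ there is a matrix $W'$, depending continuously on $P'$ and equal to $W_P$ at $P'=P$, such that*
$$g(W')+\tau\|W'P'^\perp\|_*\le\psi(P)-\operatorname{tr}N(P'-P).$$

*Proof.* The upper bound in (3) reads
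$$g(W)\le c_0+\beta\|W-Y\|_A^2,\qquad c_0=g(W_P)-\|Z\|_H^2/\beta,$$
with equality at $W_P$. Put
$$Q'=P'^\perp,\qquad Z'=R^{-1}YQ',\qquad W'=YP'+CZ'.$$
Then $Y-W'=HZ'/\beta$ and $W'Q'=CZ'$. Also
$$\tau\|CZ'\|_*\le\tau\|C^{1/2}\|_F\|C^{1/2}Z'\|_F\le\tfrac{\tau^2}4\operatorname{tr}C+\|Z'\|_C^2 .$$
Adding these bounds and using $\|Z'\|_R^2=\operatorname{tr}(NQ')$, we obtain
$$g(W')+\tau\|W'Q'\|_*\le c_0+\tfrac{\tau^2}4\operatorname{tr}C+\operatorname{tr}(NQ').$$
At $P'=P$ we have $Z'=Z$ and $W'=W_P$. Equality then holds, because $\frac{\tau^2}4\operatorname{tr}C=\|Z\|_C^2=\frac\tau2\|S\|_*$. So the right side equals $\psi(P)+\operatorname{tr}N(Q'-Q)$. ∎

**Lemma 2 (Certificate).** *For every $W$ and every integer $1\le r\le\theta/\beta^2$,*
$$g(W_P)+\frac\tau2\|W_PQ\|_*\le g(W)+\tau T_r(W)+\Gamma_r(W)+\frac{\theta}{\beta r}\Delta(P).$$

*Proof.* Let $\Pi$ be the rank-$r$ projection with $W_{>r}=W\Pi^\perp$. Put
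$$U=W-W_P,\qquad\varrho=\beta^2r/\theta\le1,\qquad\gamma=\|A^{1/2}W_{>r}\|_{(\theta)}.$$
We may assume that $\Gamma_r(W)$ is finite.

**First step: split along $\Pi$.** The lower bound in (3) gives
$$g(W)-g(W_P)\ge\big(\|U\Pi\|_A^2-2\langle Z,U\Pi\rangle\big)+\|U\Pi^\perp\|_A^2-2\langle Z,W\Pi^\perp\rangle+2\operatorname{tr}(Z^TW_P\Pi^\perp).$$
Completing the square shows that the bracket is at least $-\operatorname{tr}(Z^THZ\Pi)$. By (11), $2\langle Z,W\Pi^\perp\rangle\le\tau T_r(W)$.

We have $Z^TW_P=QNP+\frac\tau2J$ and $\operatorname{tr}(QNP)=0$. So the last term equals
$$-2\operatorname{tr}(QNP\Pi)+\tfrac\tau2\operatorname{tr}J-\tfrac\tau2\operatorname{tr}(J\Pi)+\tfrac\tau2\operatorname{tr}(J\Pi^\perp).$$
By (12), $Z^THZ+\frac\tau2J\preceq\beta QNQ$. Combining these facts,
$$g(W_P)+\tfrac\tau2\|S\|_*-g(W)-\tau T_r(W)\le\beta\operatorname{tr}(QNQ\Pi)+2\operatorname{tr}(QNP\Pi)-e^2,\tag{13}$$
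where $e\ge0$ is defined by $e^2=\|U\Pi^\perp\|_A^2+\frac\tau2\operatorname{tr}(J\Pi^\perp)$.

**Second step: bound $e$ from below.** For positive semidefinite $R_1,R_2$ with invertible sum, Cauchy–Schwarz gives
$$\|R_1a+R_2b\|^2_{(R_1+R_2)^{-1}}\le a^TR_1a+b^TR_2b.$$
Apply this to $Lv=(H/\beta)(\beta AW_Pv)+C(-Zv)$ for each $v\in\mathbb R^K$. Since $Z^TCZ=\frac\tau2J$, we get
$$PNP\preceq\beta\big(W_P^TAW_P+\tfrac\tau2J\big).$$
Let $\Pi_1$ project onto the range of $\Pi^\perp P$. Then $\Pi_1\preceq\Pi^\perp$, $\operatorname{rank}\Pi_1\le\theta$ and $\Pi_1P=\Pi^\perp P$. Hence
$$t^2:=\beta^{-1}\operatorname{tr}(PNP\Pi^\perp)=\beta^{-1}\operatorname{tr}(PNP\Pi_1)\le\|W_P\Pi_1\|_A^2+\tfrac\tau2\operatorname{tr}(J\Pi_1).$$
Now $W_P\Pi_1=W\Pi_1-U\Pi_1$ and $\|W\Pi_1\|_A\le\gamma$. The triangle inequality gives $t\le e+\gamma$.

If $\varrho<1$, then $t^2\le e^2/\varrho+\gamma^2/(1-\varrho)$. If $\varrho=1$, then $\gamma=0$. In both cases
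$$e^2\ge\varrho t^2-\Gamma_r(W).$$
Thus the right side of (13) is at most $\Gamma_r(W)+\operatorname{tr}(NE)$, where
$$E=\beta Q\Pi Q+P\Pi Q+Q\Pi P-\frac\varrho\beta P\Pi^\perp P.$$

**Third step: compare with the leading eigenvalues of $N$.** Write $v=p+q$ with $p=Pv$ and $q=Qv$. Then
$$v^TEv=\beta\|\Pi q\|^2+2\langle\Pi p,\Pi q\rangle-\frac\varrho\beta\|\Pi^\perp p\|^2 .$$
The first two terms sum to at least $-\|\Pi p\|^2/\beta$, so $v^TEv\ge-\|p\|^2/\beta$.

Since $p\perp q$, we also have $\langle\Pi p,\Pi q\rangle=-\langle\Pi^\perp p,\Pi^\perp q\rangle$. The last two terms therefore sum to at most $(\beta/\varrho)\|\Pi^\perp q\|^2$, so $v^TEv\le(\beta/\varrho)\|q\|^2$.

Consequently $\Theta=P+(\varrho/\beta)E$ satisfies $0\preceq\Theta\preceq I$. With $\chi=\operatorname{tr}(Q\Pi)\le r$,
$$\operatorname{tr}E=\beta\Big(\chi-\frac r\theta(\theta-r+\chi)\Big)=\frac\beta\theta(\theta-r)(\chi-r)\le0,$$
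so $\operatorname{tr}\Theta\le\theta$. As $N\succeq0$, it follows that $\operatorname{tr}(N\Theta)\le\sum_{j\le\theta}\lambda_j(N)$. This says
$$\operatorname{tr}(NE)\le\frac\beta\varrho\Delta(P)=\frac\theta{\beta r}\Delta(P).\qquad∎$$

### A.2 Proof of Theorem 1

Let $P$ project onto $\theta$ leading right singular vectors of $\widehat W$. By (2), the convex objective in (6) dominates $F$ and equals it at $\widehat W$. So $\widehat W$ is a local, hence global, minimizer of (6). Thus
$$\widehat W=W_P,\qquad F(\widehat W)=\psi(P),\qquad T_\theta(\widehat W)=\|W_PQ\|_*.$$

For $P'$ near $P$, the matrix $W'$ of Lemma 1 is near $\widehat W$. Therefore
$$\psi(P)\le F(W')\le\psi(P)-\operatorname{tr}N(P'-P).$$
Take unit vectors $p\in\operatorname{ran}P$ and $q\in\operatorname{ran}Q$. Obtain $P'$ from $P$ by replacing $p$ with $p\cos\alpha+q\sin\alpha$. For all small $\alpha$ of either sign,
$$\sin(2\alpha)\,p^TNq+\sin^2\alpha\,(q^TNq-p^TNp)\le0 .$$
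Hence $p^TNq=0$ and $q^TNq\le p^TNp$. So $P$ projects onto leading eigenvectors of $N$, and $\Delta(P)=0$. (This step parallels the Aufbau principle in Grassmann optimization; see [20].) Lemma 2 now gives (4). ∎

### A.3 Proof of Theorem 2

**Parts (a), (b) and (d).** Let $D=K=\theta+r$, $\tau=4$ and $\lambda>b>1/\beta$. Put $A=\operatorname{diag}(\lambda^2I_\theta,I_r)$, $V=A^{1/2}W$ and
$$g(W)=\sum_{i\le\theta}(V_{ii}-b)^2+\sum_{i>\theta}(V_{ii}-1)^2+\beta\sum_{i\ne k}V_{ik}^2 .$$
This is an empirical risk with orthogonal features and a squared loss that gives weight $\beta$ to zero labels. It satisfies (3). Let $\widehat W=\operatorname{diag}((b/\lambda)I_\theta,0)$, so that $F(\widehat W)=g(\widehat W)=r$.

For $W$ near $\widehat W$, consider the Schur complement
$$B=W_{22}-W_{21}W_{11}^{-1}W_{12}=V_{22}-V_{21}V_{11}^{-1}V_{12}.$$
Block elimination turns $W$ into $\operatorname{diag}(W_{11},B)$ by triangular factors that tend to $I$ as $W\to\widehat W$. Hence $T_\theta(W)=(1+o(1))\|B\|_*$. Also
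$$2\operatorname{tr}V_{22}\le2\|B\|_*+\big(b^{-1}+o(1)\big)\big(\|V_{12}\|_F^2+\|V_{21}\|_F^2\big).$$
It follows that
$$\begin{aligned}F(W)-F(\widehat W)\ge{}&\|V_{11}-bI\|_F^2+\|V_{22}\|_F^2+(2-o(1))\|B\|_*\\&+\big(\beta-b^{-1}-o(1)\big)\big(\|V_{12}\|_F^2+\|V_{21}\|_F^2\big).\end{aligned}$$
So $\widehat W$ is a strict local minimizer.

For $0\le w\le b$, the matrix $W=\operatorname{diag}((w/\lambda)I_\theta,I_r)$ satisfies
$$g(W)=\theta(b-w)^2,\qquad T_r(W)=\theta w/\lambda,\qquad\|A^{1/2}W_{>r}\|_{(\theta)}^2=\theta w^2 .$$

For (a), take $w=0$ and $b$ close to $1/\beta$. Then $W$ has rank $r$ and $g(W)=\theta b^2<r$.

For (b), put $\varrho=\beta^2r/\theta$ and $w=(1-\varrho)/\beta$. Let $b\downarrow1/\beta$ and $\lambda\to\infty$. Then $T_r(W)\to0$ and
$$\frac{g(\widehat W)-g(W)}{\theta w^2}\longrightarrow\frac{\varrho-\varrho^2}{(1-\varrho)^2}=\frac{\beta^2r}{\theta-\beta^2r}.$$

For (d), take $\beta=r=1$ and $w=b$. Then $F(\widehat W)=1$, while $F(W)=4b/\lambda\to0$.

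For Remark 1, note that $\widehat W$ is fixed by proximal gradient descent for every $b>0$, provided the step is below $b/(2\lambda)$. For small $b$ it violates (4) against the comparator with $w=0$.

**Part (c).** Let $0<\epsilon<1$, $w=\sqrt{\epsilon^{-1}+3}$ and $\tau=2$. Put
$$A=\operatorname{diag}(\epsilon,\epsilon^{-1}),\qquad g(W)=\|W-\operatorname{diag}(w,1+\epsilon)\|_A^2,\qquad\widehat W=\operatorname{diag}(w,1).$$
Near $\widehat W$,
$$2\sigma_2(W)=\sqrt{(W_{11}+W_{22})^2+(W_{12}-W_{21})^2}-\sqrt{(W_{11}-W_{22})^2+(W_{12}+W_{21})^2}.$$
With $\mu=w^2-1=\epsilon^{-1}+2$, expansion gives
$$F(\widehat W+U)-F(\widehat W)=\|U\|_A^2-\frac{U_{12}^2+U_{21}^2+2wU_{12}U_{21}}{\mu}+O(\|U\|^3).$$
The quadratic form is positive definite, since $\epsilon\mu>1$ and
$$(\epsilon\mu-1)(\mu/\epsilon-1)-w^2=\mu(1-\epsilon)>0.$$
So $\widehat W$ is a strict local minimizer, with $\tau T_1(\widehat W)=2$. The rank-one matrix $\operatorname{diag}(0,1+\epsilon)$ has $g=1+3\epsilon$. Letting $\epsilon\to0$ rules out every factor above $1/2$. ∎

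### A.4 Proof of Theorem 3

Let $\Sigma=\mathbb E\,\phi(x)\phi(x)^T$.

**Lemma 3.** *Under the hypotheses of Theorem 3, with probability at least $1-\delta$,*
$$\|\Xi\|\le\tau_0/4,\qquad\|H^{1/2}\Xi\|^2\le\zeta,\qquad\Sigma\preceq2A.\tag{14}$$

*Proof.* We use the following consequence of [21]. If $\mathbb Ee^{\langle a,z\rangle}\le e^{\nu^2\|a\|^2/2}$ for all $a$, then for any fixed matrix $M$,
$$\|Mz\|^2\le\nu^2\big(2\|M\|_F^2+3\|M\|^2t\big)$$
with probability at least $1-e^{-t}$.

Condition on all inputs. Let $X$ and $\mathsf E$ have rows $\phi(x_i)^T$ and $\xi_i^T$ for $i\le n$. Apply the inequality to $z=\mathsf Ev$ for each $v$ in a $\frac12$-net of the unit sphere of $\mathbb R^K$, of size at most $5^K$. The net loses a factor $2$ in norm, and $12\ln5<20$. So with probability at least $1-\delta/3$,
$$\|M\mathsf E\|^2\le20\nu^2\Big(\|M\|_F^2+\|M\|^2\big(K+\ln(3/\delta)\big)\Big).$$
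The choices $M=X^T/n$ and $M=H^{1/2}X^T/n$ give the first two claims.

The third claim is trivial if $\tau_A\ge1$. Otherwise put $\Sigma_1=\Sigma+\tau_AI$. The matrices
$$\Sigma_1^{-1/2}\big(\phi(x_i)\phi(x_i)^T+\tau_AI\big)\Sigma_1^{-1/2}$$
are i.i.d. and positive semidefinite, with mean $I$ and norm at most $2/\tau_A$. By the matrix Chernoff bound [22], their average has an eigenvalue below $1/2$ with probability at most $De^{-n\tau_A/16}\le\delta/3$. Outside that event, $\Sigma\preceq2(\widehat\Sigma+\tau_AI)\preceq2A$. ∎

**Lemma 4.** *Suppose that (14) holds, $\tau\ge\tau_0$ and $r\le\theta$. If*
$$g(W)+\tfrac\tau2T_\theta(W)\le g(W^*)+\tau T_r(W^*)+\eta,$$
*then*
$$\mathcal E(W)-\mathcal E(W^*)\le2\beta\big(16\,\theta\zeta+8\|W^*\|_\Omega^2+3\tau T_r(W^*)+2\eta\big).$$

*Proof.* Put $U=W-W^*$. Since $\nabla g(W^*)=2\Omega W^*-2\Xi$ and $\Omega\preceq A$, inequality (3) gives
$$\|U\|_A^2\le g(W)-g(W^*)+2\langle\Xi,U\rangle+2\|W^*\|_\Omega\|U\|_A .$$
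Let $\Pi$ project onto the span of $\theta$ leading right singular vectors of $W$ and $r$ leading right singular vectors of $W^*$. Its rank is at most $2\theta$, so
$$\langle\Xi,U\Pi\rangle\le\|H^{1/2}\Xi\|\,\|A^{1/2}U\Pi\|_*\le\sqrt{2\theta\zeta}\,\|U\|_A .$$
On the complement,
$$\langle\Xi,U\Pi^\perp\rangle\le\tfrac\tau4\big(T_\theta(W)+T_r(W^*)\big).$$
After inserting the hypothesis, the terms in $T_\theta(W)$ cancel. With $c=\sqrt{2\theta\zeta}+\|W^*\|_\Omega$,
$$\|U\|_A^2\le2c\|U\|_A+\tfrac32\tau T_r(W^*)+\eta .$$
Hence $\|U\|_A^2\le4c^2+3\tau T_r(W^*)+2\eta$, and $4c^2\le16\theta\zeta+8\|W^*\|_\Omega^2$.

Finally, Assumption 1 and $\mathbb E[\xi\mid x]=0$ give
$$\mathcal E(W)-\mathcal E(W^*)\le\beta\|U\|_\Sigma^2\le2\beta\|U\|_A^2.\qquad∎$$

The event (14) does not involve $\theta$, $\tau$, $r$ or $\widehat W$. Theorem 1 supplies the hypothesis of Lemma 4 with $\eta=\Gamma_r(W^*)$, and Theorem 3 follows. ∎

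### A.5 Proof of Proposition 1

We use Assouad's method. Let $a=\frac14\sqrt{D/n}$. Fix a $k\times m$ or $m\times k$ block, and let $W^*$ have independent uniform entries $\pm a$ there and zeros elsewhere. Its rank is at most $k$, and $\|W^*\|_*\le\sqrt k\|W^*\|_F=R_k$.

Given $\phi(x)=e_j$, let the coordinates of $y$ be independent signs with means $W^*_{jl}$. Hoeffding's lemma gives $\nu=1$. The excess risk of a predictor $h$ is
$$\frac1D\sum_{j,l}\big(h_l(e_j)-W^*_{jl}\big)^2 .$$
Flipping one entry of the block leaves the law of the unlabeled data unchanged. The Kullback–Leibler divergence between the two laws of the full sample is
$$\frac nD\,a\ln\frac{1+a}{1-a}\le\frac{4na^2}D=\frac14 .$$
By Pinsker's inequality, each sign is misestimated with probability at least $1/4$. Each error costs at least $a^2/D$. Summing over the $km$ entries gives $km/(64n)$. ∎

### A.6 Proof of Theorem 4

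By Lemma 1, step 3 lowers $\psi$ by at least $\Delta(P)>\epsilon$. Since $0\le\psi\le g(0)$, the bound on the number of rounds follows.

At termination, apply Lemma 2 together with $T_\theta(W_P)\le\|W_PQ\|_*$ and $\theta/(\beta r)\le\theta$. The risk bound is Lemma 4 with $\eta=\Gamma_r(W^*)+\theta\zeta$. ∎

### A.7 Proof of Theorem 5

Write $F_0=F-g(W_0)$. The quadratic form of $\mathcal M$ is
$$\mathcal M[a,v]=2\tau a^TW_0v-\tau^2a^THa .$$
It vanishes on $\{0\}\times\mathbb R^K$, so $s_K\ge0$. It is negative definite on $\mathbb R^D\times\{0\}$, so $v_1,\dots,v_K$ are linearly independent. Thus $\mathcal V_j=\operatorname{span}(v_j,\dots,v_K)$ has dimension $K-j+1$, and the spectral start has rank $\theta$.

**First step: a lower bound.** Let $W=\sum_j\sigma_jp_jq_j^T$ be an SVD. Completing the square in $a$ and using $2xy\le\frac12(x+y)^2$,
$$\mathcal M[a,v]\le\|(W_0-W)v\|_A^2+\frac\tau2\sum_j\sigma_j\big(p_j^Ta+q_j^Tv\big)^2 .$$
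The first $\theta$ summands form a quadratic form of rank at most $\theta$. The remaining summands form a positive semidefinite one of trace $\tau T_\theta(W)$. The inequalities of Weyl and Ky Fan give, for every $k\ge1$,
$$\sum_{j=\theta+1}^{\theta+k}s_j\le\|A^{1/2}(W-W_0)\|_{(k)}^2+\tau T_\theta(W).\tag{15}$$
Taking $k=K$ proves the first inequality of (8).

**Second step: an upper bound on $\mathcal V_j$.** We claim that
$$\mathcal M[a,v]\le s_j\big(\|a\|^2+\|v\|^2\big)\qquad\text{for all }v\in\mathcal V_j,\ a\in\mathbb R^D.\tag{16}$$
Choose $a'$ so that $z=(a',v)$ lies in the span of eigenvectors $j,\dots,K$. Put $w=(s_jI-\mathcal M)z$. On that span, $s_jI-\mathcal M$ has eigenvalues in $[0,s_j]$. Hence $z^Tw\ge0$ and $\|w\|^2\le s_j\,z^Tw$.

Let $b=a-a'$. The quadratic form of $s_jI-\mathcal M$ at $(a,v)=z+(b,0)$ is at least
$$z^Tw-2\|b\|\|w\|+s_j\|b\|^2\ge\big(\sqrt{z^Tw}-\sqrt{s_j}\,\|b\|\big)^2\ge0 .$$
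This proves (16).

**Third step: the objective.** Let $P$ be the spectral start. Here $Z=A(W_0-W_P)$. Put
$$B=Z^TW_0+W_0^TZ-Z^THZ.$$
Since $W_0=W_P+HZ$, the relations (11) give
$$\operatorname{tr}(BQ)=2\langle Z,W_P\rangle+\|Z\|_H^2=\tau\|S\|_*+\|W_P-W_0\|_A^2=\psi(P)-g(W_0).$$
For a unit vector $v\in\mathcal V_j$, inequality (16) and $\|Z\|\le\tau/2$ give
$$v^TBv=\mathcal M[Zv/\tau,v]\le\tfrac54s_j .$$
By Courant–Fischer, the $i$-th largest eigenvalue of the compression of $B$ to $\operatorname{ran}Q=\mathcal V_{\theta+1}$ is at most $\frac54s_{\theta+i}$. Hence $\operatorname{tr}(BQ)\le\frac54\sum_{j>\theta}s_j$. Every iterate satisfies $F(\widetilde W)\le\psi(P)$ by Lemma 1, so (8) follows.

Now take any $W$, and write $W_{>\theta}=WQ'$ with $Q'$ a projection of rank $K-\theta$. Let $\Pi$ project onto $\operatorname{ran}Q\cap\operatorname{ran}Q'$. Then
$$\begin{aligned}F_0(W)&\ge\|(W_0-W)\Pi\|_A^2+\tau\|W\Pi\|_*\\&\ge2\langle Z\Pi,W_0-W\rangle-\|Z\Pi\|_H^2+2\langle Z\Pi,W\rangle=\operatorname{tr}(B\Pi).\end{aligned}$$
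The matrix $Q-\Pi$ projects onto a subspace of $\operatorname{ran}Q$ of dimension at most $\theta$. Therefore
$$\psi(P)-F(W)\le\operatorname{tr}B(Q-\Pi)\le\frac54\sum_{j=\theta+1}^{2\theta}s_j,$$
which proves (9).

**Fourth step: the risk.** We have $A^{1/2}(W_0-W^*)=H^{1/2}\Xi-H^{1/2}\Omega W^*$. Since $\Omega\preceq A$, also $\|H^{1/2}\Omega W^*\|_F\le\|W^*\|_\Omega$. On the event (14), combine (9) with (15) for $W=W^*$ and $k=\theta$. This gives $F(\widetilde W)\le F(W^*)+\eta$, where
$$\eta=\tfrac54\big(2\theta\zeta+2\|W^*\|_\Omega^2+\tau T_\theta(W^*)\big).$$
Lemma 4 with $r=\theta$ and $\beta=1$ gives (10). ∎
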